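\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Sol}{Sol}

\title{Learning Markov Random Fields from Precomputed Statistics:\\ LAP is Nearly Optimal on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the graphs on which discrete Markov random fields can be learned in polynomial time from precomputed statistics. The answer is given by one parameter, the LAP width, which is at most the degree and at most the treewidth and can be far smaller than both. On a graph of LAP width $w$, the LAP algorithm has cost exponent $O(w)$ in the alphabet size. We prove, under the randomized exponential time hypothesis, that on every such graph every estimator has exponent $\Omega(w/\log^7 w)$, whatever statistics it precomputes. A class of graphs therefore admits a data and model efficient estimator exactly when LAP is one.
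\end{abstract}

\section{Introduction}

Markov random fields (MRFs) are a standard language for dependent variables in statistics, vision and physics (Lauritzen, 1996). Much of their appeal is that computational cost can be read from the graph. For inference this principle is a theorem. Bounded treewidth makes inference tractable, and under standard complexity assumptions no other property of the graph does (Grohe, 2007; Chandrasekaran et al., 2008). Marx (2010) showed that even the exponent of the junction tree algorithm is optimal up to a logarithm.

For learning, the answer depends on how the data are accessed. An estimator that may revisit the samples can learn pairwise models on any graph (Klivans and Meka, 2017; Wu et al., 2019). When data are large or distributed, one would rather reduce them once to a list of averages and work with that list alone. Mizrahi, Denil and de Freitas (2014a) call such an estimator \emph{data efficient}, and call it \emph{model efficient} if the remaining computation is tractable. Maximum likelihood has the first property and pseudo-likelihood has the second.

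Their LAP algorithm has both properties on graphs of bounded degree. It fits small auxiliary models to marginal distributions and reads off the parameters of the joint model. Related local estimators are due to Abbeel et al.\ (2006), Meng et al.\ (2014) and Massam and Wang (2015), and Mizrahi et al.\ (2014b) allow more general neighborhoods. These works show that low treewidth is not the only structure that permits efficient learning. They leave open which structures do, and whether better statistics would lead to a better algorithm.

Known lower bounds concern one fixed choice of statistics. Bresler et al.\ (2014) and Montanari (2015) prove that estimation from the minimal sufficient statistics is hard. Their instances have bounded degree, so slightly larger tables make them easy. Jayakumar et al.\ (2026) learn Ising models from higher order moments and ask for lower bounds beyond the sufficient statistics. Lower bounds for non-adaptive statistical queries, such as those of Dagan and Feldman (2020), rest on a shortage of information, whereas a pairwise MRF is already determined by its edge tables.

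In this paper we answer the question for all graphs and all statistics. The \emph{LAP width} $w(G)$ is the treewidth that the auxiliary models need when the neighborhoods are chosen as well as possible. Let $\alpha(G)$ be the best cost exponent of any estimator that works from precomputed statistics. Our main result, Theorem~\ref{thm:main}, is that under the randomized exponential time hypothesis
\begin{align*}
c\,\frac{w(G)}{\log^7(w(G)+2)}\;\le\;\alpha(G)\;\le\;2w(G)+2\qquad\text{for every graph }G.
\end{align*}
The lower bound holds already for pairwise models. LAP width thus plays the role for data efficient learning that treewidth plays for inference. As in the theorems of Grohe and Marx, the alphabet size is part of the input.

The upper bound is a short extension of known arguments, and the lower bound is our main contribution. It hides a satisfiability instance in the surroundings of one vertex. If the instance is satisfiable, the surroundings imitate a unary potential at that vertex, and no statistic fixed in advance can tell the imitation from the real potential.

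The proof borrows several tools. Circuits were embedded in MRFs by Bogdanov et al.\ (2008), and embedding a large formula along flows in a fixed graph follows Marx (2010). Witnesses whose small parts reveal nothing come from zero knowledge (Ishai et al., 2007; Broadbent and Grilo, 2020). We use packed secret sharing (Franklin and Yung, 1992), bivariate consistency checks (Ben-Or et al., 1988), matchings for packed wiring (Goyal et al., 2021) and secure message transmission (Dolev et al., 1993). Treewidth relative to a set of vertices has been studied by Marx et al.\ (2017) and Hodor et al.\ (2024).

\section{Model Specification and Learning Objectives}

Let $G=(V,E)$ be a known graph with $n$ vertices. We write $N(\cdot)$ for the neighbors of a vertex or set, and $N[u]=N(u)\cup\{u\}$. Each variable takes values in $\{0,\dots,q-1\}$, and
\begin{align*}
p(x)=\frac{1}{Z}\exp\Big(\sum_{c}\theta_c(x_c)\Big),
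\end{align*}
where $c$ ranges over the nonempty cliques of $G$. The model is \emph{pairwise} if $\theta_c=0$ for $|c|>2$. Potentials are normalized so that $\theta_c(x_c)=0$ when a coordinate of $x_c$ is zero. M\"obius inversion then gives
\begin{align}
\theta_c(x_c)=\sum_{d\subseteq c}(-1)^{|c\setminus d|}\log p(x_d,0_{V\setminus d}).\label{eq:mobius}
\end{align}
The \emph{strength} of the model is $\max_v\sum_{c\ni v}\|\theta_c\|_\infty$. Given a bound $\gamma$ on the strength, we want every entry of $\theta$ to within $\varepsilon\in(0,1)$.

\subsection{Maximum Likelihood and Pseudo-Likelihood}

The likelihood depends on the data only through the clique tables. Maximizing it by junction tree inference takes time of order $q^{\tw(G)+1}$ per step.

Pseudo-likelihood (Besag, 1975) regresses each variable on its neighbors. For pairwise models it recovers the interactions in time polynomial in $n$, $q$, $e^\gamma$ and $1/\varepsilon$ on every graph (Wu et al., 2019). The unary potentials then follow from
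\begin{align*}
e^{\theta_u(a)}\,p(x_u=0)=\E\big[\mathbf 1\{x_u=a\}\,e^{-\sum_v\theta_{uv}(a,x_v)}\big].
\end{align*}
Both steps average functions that depend on earlier estimates.

\subsection{Model and Data Efficiency}

We formalize precomputation by non-adaptive statistical queries (Kearns, 1998).

\begin{definition}
A \emph{two-stage estimator} is a randomized algorithm with input $(G,q,\gamma,\varepsilon)$. It first outputs a tolerance $\tau$ and circuits for statistics $\phi_1,\dots,\phi_M$, which are arbitrary functions of the whole configuration with values in $[-1,1]$. It then receives numbers within $\tau$ of $\E_p\phi_1,\dots,\E_p\phi_M$ and outputs $\hat\theta$. For every model of strength at most $\gamma$, and however the errors are chosen, we require $\|\hat\theta-\theta\|_\infty\le\varepsilon$ with probability at least $2/3$. The \emph{cost} is the total running time plus $1/\tau$.
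\end{definition}

By Hoeffding's inequality, one pass over $O(\tau^{-2}\log(2M))$ samples supplies the required numbers. The tolerance expresses stability under sampling error and rounding. It also prevents raw samples from being stored in the low order digits of an average. An estimator is \emph{data and model efficient} on a class of graphs if its cost there is polynomial in $n$, $q$, $e^\gamma$ and $1/\varepsilon$.

\begin{definition}
The exponent $\alpha(G)$ is the infimum of those $\alpha$ for which some two-stage estimator on $G$ has cost $O_G((qe^\gamma/\varepsilon)^\alpha)$. The exponent $\alpha_2(G)\le\alpha(G)$ is defined in the same way for pairwise models.
\end{definition}

\section{Algorithm Description}

For $A\subseteq V$, let $G\langle A\rangle$ be the graph induced on $A$, with $N(C)$ completed to a clique for each component $C$ of $G-A$. Summing out $C$ leaves a factor on $N(C)$, so the marginal $p_A$ is an MRF on $G\langle A\rangle$. This is the exact auxiliary structure of Mizrahi et al.\ (2014a,b). We allow $A$ to be large, and ask only that this graph have small treewidth.

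\begin{definition}
The \emph{LAP width} of a vertex and of a graph are
\begin{align*}
w(u)=\min_{A\supseteq N[u]}\tw\big(G\langle A\rangle\big),\qquad w(G)=\max_{u\in V}w(u).
\end{align*}
\end{definition}

Fix a tree decomposition of $G\langle A\rangle$ with at most $n$ bags. The junction tree formula (Lauritzen, 1996) states that
\begin{align}
\log p_A(x_A)=\sum_{\text{bags }B}\log p(x_B)-\sum_{\text{tree edges }BB'}\log p(x_{B\cap B'}).\label{eq:jt}
\end{align}
Substituting empirical tables gives the maximum likelihood fit of the triangulated auxiliary model. Algorithm~\ref{alg:lap} therefore needs no optimization.

\begin{algorithm}[h]
\caption{LAP with chosen neighborhoods}\label{alg:lap}
\begin{algorithmic}
\FOR{each $u\in V$, in parallel}
\STATE Choose $A\supseteq N[u]$ and a tree decomposition of $G\langle A\rangle$
\STATE Precompute the tables appearing in (\ref{eq:jt}) and form $\log\hat p_A$
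\STATE For cliques $c$ with first vertex $u$, evaluate (\ref{eq:mobius}) with $\hat p_A$ in place of $p$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Construction of the Auxiliary MRF}\label{sec:construct}

Good neighborhoods can be found by adapting the separator procedure of Robertson and Seymour (1995). Fix $u$ and $k\ge1$, put $S=N(u)$, and work in $G'=G-u$. We grow a set $A$ and a tree decomposition of $G'[A]$, starting from one empty bag. For each component $C$ of $G'-A$ we maintain that $N(C)$ lies in a bag, and that $|N(C)|<3k$ if $C$ meets $S$. While some component $C$ meets $S$, we do the following.
\begin{enumerate}
\item Let $W$ consist of $N(C)$ and one vertex of $C\cap S$.
\item If $|W|<3k$, put $X=\emptyset$. Otherwise search for $X$ with $|X|<k$ such that every component of $G'-X$ meeting $S$ contains at most $2k$ vertices of $W$. Report failure if there is none.
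\item Attach the bag $W\cup(X\cap C)$ to a bag containing $N(C)$, and add its vertices to $A$.
\end{enumerate}
Each new component has its neighbors in the new bag. If it meets $S$, it has fewer than $3k$ neighbors: either $|W|<3k$, or it has at most $2k+|X|$. The invariant is therefore preserved. At the end we add $u$ to $A$ and to every bag. Unless it fails, the procedure returns a decomposition of $G\langle A\rangle$ of width at most $4k-1$, in time $n^{O(k)}$. Lemma~\ref{lem:linked} shows that it succeeds for some $k=O(w(u)+1)$.

\section{Examples}

Call a set of vertices \emph{linked} if any two disjoint subsets of equal size $j$ are joined by $j$ vertex-disjoint paths. Let $\lambda(u)$ be the largest size of a subset of $N(u)$ that is linked in $G-u$. Lemma~\ref{lem:linked} shows that $w(u)$ and $\lambda(u)$ agree up to constants. LAP width is thus a degree that counts only neighbors which are well connected to each other.

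\paragraph{Small width} The choices $A=N[u]$ and $A=V$ give $w(u)\le\min\{\deg u,\tw(G)\}$. Gluing two graphs along a clique does not increase the larger of their LAP widths. A vertex of the clique takes the union of its two neighborhoods, and every other vertex keeps its own. For example, join a hub to one vertex in each of many large square grids. The degree and the treewidth are both unbounded, but $w\le4$.

\paragraph{Large width} In the restricted Boltzmann machine graph $K_{d,d}$ we have $\lambda=d$. The same holds for a hub joined to the top row of a $d\times d$ grid. A single hub can therefore make a planar graph hard.

\section{Theory}

We first analyze Algorithm~\ref{alg:lap} and relate LAP width to linked sets. We then build the hard models, and end with the main theorem.

The \emph{randomized exponential time hypothesis} (rETH) states that, for some $\sigma_0>0$, no bounded-error algorithm decides 3-SAT instances with $m$ clauses in time $O(2^{\sigma_0m})$. Counting variables instead of clauses gives an equivalent hypothesis (Impagliazzo et al., 2001).

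We also need two published results. A multigraph is an \emph{expander} if at least $|U|/2$ edges leave each set $U$ containing at most half of the vertices.

\begin{theorem}\label{thm:cited}
Let $t\ge2$ be even.
\begin{enumerate}
\item \emph{(Khandekar et al., 2009)} One can choose $O(\log^2t)$ bisections of $t$ points adaptively so that, whichever perfect matching across each is returned, the union of the matchings is an expander with positive probability.
\item \emph{(Leighton and Rao, 1999)} In an expander on $t$ vertices, one unit of flow can be sent between all pairs simultaneously with load $O(t\log t)$ on each edge.
\end{enumerate}
\end{theorem}

\subsection{The Cost of LAP}

\begin{proposition}\label{prop:upper}
With decompositions of width at most $w$, Algorithm~\ref{alg:lap} is a two-stage estimator with at most $2n^2q^{w+1}$ statistics and tolerance $\tau=\varepsilon\kappa/(2^{w+4}n)$, where $\kappa=(qe^{2\gamma})^{-(w+1)}$. In particular $\alpha(G)\le2w(G)+2$.
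\end{proposition}
\begin{proof}
Let $u\in c$, so that $c\subseteq A$ and $|c|\le w+1$. Pairing $d$ with $d\cup\{u\}$ shows that (\ref{eq:mobius}) depends only on the conditional law of $x_u$ given the other variables. This law is the same under $p$ and $p_A$, because $N(u)\subseteq A$. Exact tables therefore give $\theta_c$ exactly. This is the LAP argument of Mizrahi et al.\ (2014a).

Every single-site conditional probability is at least $1/(qe^{2\gamma})$, so every table entry is at least $\kappa$. An error of $\tau$ changes its logarithm by at most $2\tau/\kappa$. Each estimate is a signed sum of at most $2^{w+2}n$ logarithms, so its error before rounding is at most $\varepsilon/2$. For fixed $G$ there are $O_G(q^{w+1})$ arithmetic operations.
\end{proof}

\subsection{LAP Width and Linked Neighbors}

The next proof uses the uncrossing argument for tangles of Robertson and Seymour (1991).

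\begin{lemma}\label{lem:linked}
The procedure of Section~\ref{sec:construct} succeeds when $k>\lambda(u)$. Moreover,
$\lfloor\lambda(u)/3\rfloor-1\le w(u)\le4\lambda(u)+3$.
\end{lemma}
\begin{proof}
Suppose it fails at $W$, so $|W|=3k$. For every $X$ with $|X|<k$, some component of $G'-X$ meets $S$ and contains more than $2k$ vertices of $W$. We find a linked subset of $S$ of size $k$.

A separation is a pair $(Y,Y')$ covering $V(G')$ with no edge between $Y\setminus Y'$ and $Y'\setminus Y$. Its order is $|Y\cap Y'|$. Call it \emph{light} if its order is below $k$ and $|Y\cap W|\le2k$. The large component then lies in $Y'\setminus Y$, so in fact $|Y\cap W|<k$ and $S\not\subseteq Y$. Every separation of order below $k$ is light in one orientation.

Call $Q\subseteq S$ \emph{free} if $|Q\cap Y|\le|Y\cap Y'|$ for all light separations. The empty set is free. Let $Q$ be free with $|Q|<k$. Among light separations of order at most $|Q|$ with $Q\subseteq Y$, which include $(Q,V(G'))$, take one with $Y$ maximal. Pick $v\in S\setminus Y$.

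If $Q\cup\{v\}$ is not free, there is a light $(U,U')$ with $v\in U$ and order exactly $|Q\cap U|$. The separation $(Y\cap U,Y'\cup U')$ is light or has order at least $k$. In both cases its order is at least $|Q\cap U|$. Its order and that of $(Y\cup U,Y'\cap U')$ add up to the orders of $(Y,Y')$ and $(U,U')$. Hence $(Y\cup U,Y'\cap U')$ has order at most $|Q|$. It is light because $|(Y\cup U)\cap W|<2k$, and this contradicts maximality.

There is thus a free set of size $k$. If two of its subsets of size $j$ were separated by a separation of order below $j$, the light orientation would violate freeness. By Menger's theorem the set is linked. This proves the first claim and the upper bound.

For the lower bound, let $Q\subseteq N(u)$ be linked and take an optimal decomposition for $u$. Some bag separates $G\langle A\rangle$ into two parts, each with at most $2|Q|/3$ vertices of $Q$. After assigning the vertices of $Q$ in the bag to the two parts, we obtain disjoint subsets of size $\lfloor|Q|/3\rfloor$. Every path of $G$ between them meets the bag, so $\lfloor|Q|/3\rfloor\le w(u)+1$.
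\end{proof}

From now on fix $G$ and a vertex $u$ with $\lambda(u)$ larger than a suitable constant. Let $h$ be the largest odd integer with $10h\le\lambda(u)$, and put $r=5h$. Split a linked set of $2r$ neighbors of $u$ into \emph{homes} $v_1,\dots,v_r$ and \emph{relays} $v'_1,\dots,v'_r$.

\begin{lemma}\label{lem:route}
There are paths $P_{i\ell}$ in $G-u$ from $v_i$ to $v'_\ell$, for all $i,\ell\le r$, such that each vertex lies on at most $\rho r$ of them, with $\rho=O(\log^3r)$. Their union has maximum degree $O(\log^2r)$.
\end{lemma}
\begin{proof}
Apply the first part of Theorem~\ref{thm:cited} to the linked set, answering each bisection with vertex-disjoint paths. This gives an expander whose edges are paths of $G-u$, with each vertex on $O(\log^2r)$ of them. Apply the second part, and for each pair independently select one path of its flow at random. By Chernoff's bound, some selection uses each of the $O(r\log^2r)$ expander edges $O(r\log r)$ times. Replace these edges by their paths and remove cycles.
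\end{proof}

\subsection{Imitating a Unary Potential}

Let $s\in\{\pm1\}$ and $z\in\{\pm1\}^h$ have the law
\begin{align*}
\nu(s,z)=2^{-h-1}\prod_{j\le h}(1+sz_j/2).
\end{align*}
Given $s$, the $z_j$ are independent with mean $s/2$. Let $\mu(z)$ be the multilinear extension of the majority function, evaluated at $2z$:
\begin{align*}
\mu(z)=\sum_{y\in\{\pm1\}^h}\operatorname{maj}(y)\prod_{j\le h}\frac{1+2y_jz_j}{2}.
\end{align*}
Then $|\mu|\le2^h$ and $2^h\mu$ is an integer. Put $\eta=2^{-h-1}$.

\begin{lemma}\label{lem:imitate}
The functions $\nu_0=(1+\eta s)\nu$ and $\nu_1=(1+\eta\mu(z))\nu$ are probability distributions. They give $(s,z_J)$ the same law whenever $|J|<h/2$.
\end{lemma}
\begin{proof}
By multilinearity, $\E_\nu[\mu\mid s,z_J]$ is the extension of majority at a point whose coordinates outside $J$ equal $s$. These coordinates form a majority. The resulting multilinear function of the remaining coordinates equals $s$ on the cube, and hence everywhere. So $\E_\nu[\mu\mid s,z_J]=s$, which gives both claims.
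\end{proof}

Let $\Psi$ be a 3-CNF formula with $m$ clauses, where $m$ is large in terms of $G$. Constants in $O(\cdot)$ are absolute unless $G$ appears as a subscript. Put $K=2^{2h+1}$. A \emph{record} consists of $z$, a type bit, an assignment for $\Psi$, a pad in $\{0,1\}^m$, and a counter in $\{1,\dots,2K\}$. Two kinds of record are \emph{accepted}.
\begin{itemize}
\item Type 0: the assignment and pad are zero, and the counter is at most $K$.
\item Type 1: the assignment satisfies $\Psi$, and the counter is at most the integer $K(1+\eta\mu(z))$.
\end{itemize}
A NAND circuit with $O(m)$ gates reads all bits of a record and decides acceptance.

\subsection{A Private Constraint System}

We now divide a record among $r$ parties, so that small groups of parties neither learn about it nor are needed to verify it. For $J\subseteq\{1,\dots,r\}$ we write $z_J=(z_j)_{j\in J,\,j\le h}$.

\begin{lemma}\label{lem:system}
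One can construct the following system in time polynomial in $m$. The \emph{state} of party $i$ is an arbitrary string of $O(m\log r/r)$ bits, which includes a bit $z_i$ if $i\le h$. For each ordered pair $(i,j)$, including $i=j$, there is an equation between a \emph{message} computed from state $i$ and one computed from state $j$. Messages consist of $O(m/r^2)$ elements of a field of size $O(r)$. For every $J$ with $|J|\le h$:
\begin{enumerate}
\item[(a)] The solutions map onto the accepted records, preserving $z$. All fibers have the same size and can be sampled uniformly in polynomial time.
\item[(b)] In a uniform element of a fiber, the law of the states in $J$ depends on the record only through $z_J$.
\item[(c)] Any states of the parties outside $J$ that satisfy the equations among those parties extend to a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\F$ be the smallest field of characteristic two with at least $6h$ elements. Fix $H=\{a_1,\dots,a_h\}\subset\F$, and identify the parties with points outside $H$. For $a\in H$, let $L_a$ be the polynomial of degree below $h$ that is one at $a$ and zero on the rest of $H$. Bits, including the $z_i$, are represented by $0,1\in\F$.

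\emph{Shares.} Give each gate three slots, for its inputs and its output. Group the gates in sets of $h$, repeating gates if needed. Each group gives three \emph{blocks} of slots indexed by $H$. Add one block for $z$ and one for $h$ copies of the circuit's output. There are $O(m/h)$ blocks. A block is represented by a polynomial $f$ of degree below $2h$ whose values on $H$ are its slots. Party $i$ stores one field element $f(i)$ for each block.

\emph{Words.} We express correctness by requiring certain words in $(\F^2)^r$ to lie in linear codes. Party $i$ can compute coordinate $i$ of each word. For permutations $\pi$ of $H$, the codes are
\begin{align*}
\C_{\rm low}&=\{(U(i),0)_i:\deg U<2h\},\\
\C_{\rm out}&=\{(U(i),U(a_i))_i:\deg U<2h\},\\
\C_\pi&=\{(U(i),U'(i))_i:\deg U,\deg U'<4h,\ U(a)=U'(\pi a)\text{ on }H\},
\end{align*}
where the second entry in $\C_{\rm out}$ is zero for $i>h$. We impose these conditions:
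\begin{itemize}
\item $(f,0)\in\C_{\rm low}$ and $(f^2,f)\in\C_{\rm id}$ for each block;
\item $(ff',1-f'')\in\C_{\rm id}$ for the three blocks of each group of gates;
\item $(f,1)\in\C_{\rm id}$ for the output block;
\item $(f(i),z_i)_i\in\C_{\rm out}$ for the block of $z$, with $z_i=0$ for $i>h$.
\end{itemize}
It remains to equate slots that carry the same wire. Arrange the slots of each wire in a cycle. Joining the index of each slot to the index of its successor gives a regular bipartite multigraph on two copies of $H$, whose degree is the number of blocks. Split it into perfect matchings. A matching $\pi$ asks that $f_a(a)=f'_a(\pi a)$ for all $a\in H$, for certain blocks $f_a,f'_a$. We impose
\begin{align*}
\Big(\sum_aL_af_a,\ \sum_aL_{\pi a}f'_a\Big)\in\C_\pi.
\end{align*}
There are $O(m/h)$ words in total. They all lie in their codes exactly when the shares represent the computation on an accepted record with the given $z$.

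\emph{Equations.} Sort the words by code into batches $(y_a)_{a\in H}$, padding with zero words. There are at most $h!+2$ codes, so for large $m$ there are $O(m/h^2)$ batches. For a batch with code $\C$, party $i$ holds a polynomial $R_i$ of degree below $2h$, with coefficients in $\F^2$, such that $R_i(a)=y_a(i)$ on $H$. It stores the $2h$ free field elements needed to specify $R_i$. Party $j$ also stores a codeword $c_j\in\C$, by its at most $8h$ coordinates in a basis. The equation for $(i,j)$ states that
\begin{align*}
R_i(j)=c_j(i)\qquad\text{for every batch}.
\end{align*}
States and messages have the stated sizes.

\emph{Proof of (c).} Let $I$ be the complement of $J$. As $|I|\ge4h$, restriction to $I$ is injective on every code. For each batch, the vector polynomial $(R_i)_{i\in I}$ takes values in $\C|_I$ at the $|I|\ge2h$ points of $I$. Its coefficients therefore lie in $\C|_I$, and it lifts uniquely to a polynomial $R$ with coefficients in $\C$. We have $R(j)=c_j$ for $j\in I$, and $R(a)$ agrees with $y_a$ on $I$.

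The words for $\C_{\rm low}$ now determine a polynomial for each block. Use these to define the missing shares. A word for $\C_\pi$ consists of evaluations of polynomials of degree below $4h$, so it equals the codeword with which it agrees on $I$. In particular all slots are bits. Define the missing $z_i$ from the block of $z$. Then $y_a=R(a)$ for every word. Taking the missing $R_i$ and $c_j$ from $R$ completes a solution.

\emph{Proof of (a) and (b).} The case $J=\emptyset$ describes all solutions. One chooses an accepted record, then block polynomials with the prescribed values on $H$, and then for each batch a polynomial $R$ of degree below $2h$ with coefficients in $\C$ and $R(a)=y_a$. The last two choices are from affine spaces whose dimensions do not depend on the earlier choices. This proves (a).

Let $J'\supseteq J$ have size $h$. In a uniform solution over a given record, the shares at $J'$ are independent and uniform. Given all shares, the values $R(j)$ for $j\in J'$ are independent and uniform in $\C$. For $i\in J$, the polynomial $R_i$ is determined by these values and by the $y_a(i)$, which are computed from the shares of $i$ and from $z_i$. This proves (b).
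\end{proof}

\subsection{The Hard Models}

We place party $i$ at $v_i$ and send the messages along the paths of Lemma~\ref{lem:route}. For each pair $(i,j)$, both parties cut their versions of the message into strings of $h$ field elements. Each extends every string to a polynomial of degree below $2h$ having these values on $H$, and stores the $h$ free elements in its state. \emph{Piece} $\ell$ of the message lists the values of these polynomials at the point $\ell$. The enlarged states have at most $L=O(m\log r/r)$ bits, and a piece has $O(m\log r/r^3)$ bits.

\emph{Route} $(i,j,\ell)$ is the walk along $P_{i\ell}$ and back along $P_{j\ell}$. Each interior position of the walk has a \emph{register} that holds one piece. The two ends of the route carry the versions of piece $\ell$ computed by $i$ and $j$. The variable at a vertex consists of its registers, together with a state if it is a home. The variable at $u$ is $s$.

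A vertex has at most $2\rho r^2$ registers. We can therefore fix
\begin{align*}
b=\Theta(m\log^4r/r),\qquad b\ge\rho L,
\end{align*}
such that every variable has at most $b$ bits. For a small constant $\delta>0$, to be chosen in terms of $\sigma_0$ alone, set
\begin{align*}
T=\lfloor\delta r/\log^4r\rfloor,\qquad\log_2\Lambda=2b+\lceil(rL+m)/T\rceil.
\end{align*}
For $r$ large in terms of $\delta$ we have $Tb=\Theta(\delta m)$ and $30\rho T<h/2$.

Let $E'$ be the set of edges used by routes. An edge is \emph{satisfied} if every step of a route across it joins equal pieces. Define
\begin{align}
p(x)\ \propto\ \omega(x)\prod_{e\in E'}\big(\mathbf 1\{e\text{ is satisfied}\}+\Lambda^{-1}\big),\label{eq:model}
\end{align}
where $\omega=(1+\eta s)\,\nu(s,z)$ if $\Psi$ is unsatisfiable, and $\omega=\nu(s,z)$ if it is satisfiable. The bit $z_j$ is stored at the neighbor $v_j$ of $u$, so $p$ is a positive pairwise MRF on $G$. The two cases differ only in the unary potential at $u$.

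\subsection{Computing Low Order Marginals}

The definition of $p$ refers to the satisfiability of $\Psi$. Its low order marginals can nevertheless be computed without knowing which case holds.

\begin{proposition}\label{prop:marginals}
Let $\delta$ be sufficiently small. Let $g$ be a polynomial time function of the variables at $T$ or fewer vertices, with $|g|\le1$. Given $\Psi$, one can compute $\E_pg$ to within $2^{-2Tb}$, with failure probability at most $2^{-m}$, in time $2^{O(Tb)}$.
\end{proposition}
\begin{proof}
For $F\subseteq E'$, let $\Sol(F)$ be the set of configurations that satisfy all edges outside $F$. Call the elements of $\Sol(\emptyset)$ \emph{clean}, and let $Z_0$ be their total $\omega$-weight. Expanding (\ref{eq:model}) gives $\E_pg=W(g)/W(1)$, where
\begin{align*}
W(g)=\frac1{Z_0}\sum_{F\subseteq E'}\Lambda^{-|F|}\sum_{x'\in\Sol(F)}\omega(x')g(x'),\qquad W(1)\ge1.
\end{align*}

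\emph{Large sets.} An element of $\Sol(F)$ is determined by $s$, the states, and the variables at the endpoints of $F$, because pieces are constant along the rest of each route. Hence $|\Sol(F)|\le2^{1+rL+2|F|b}$. Clean configurations exist, and $\omega$ varies by a factor $O_G(1)$. By the choice of $\Lambda$, the terms with $|F|>T$ contribute $O_G(2^{-m})$.

\emph{Repairing small sets.} Fix $F$ with $|F|\le T$. Let $X$ contain the endpoints of $F$ and the vertices other than $u$ read by $g$, so $|X|\le3T$. Call party $i$ \emph{bad} if more than $h/2$ of the paths $P_{i\ell}$ meet $X$, and \emph{good} otherwise. The set $J$ of bad parties satisfies
\begin{align*}
|J|\le\frac{3T\rho r}{h/2}=30\rho T<h/2.
\end{align*}
Call a route \emph{dirty} if it meets $X$ or has a bad end. Let $D$ consist of the states of bad parties and the registers of dirty routes. A party with its home in $X$ is bad, so $g$ reads only $(s,x_D)$. Write $x\sim x'$ if two configurations agree outside $D$, and in particular on $s$.

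We claim that each $x'\in\Sol(F)$ has $x'\sim x$ for some clean $x$. For a pair of good parties at most $h$ routes are dirty. The two parties thus agree on at least $4h$ pieces, so their encoding polynomials and their messages agree. Extend their states by Lemma~\ref{lem:system}(c). Choose the encodings of bad parties to match those of their partners, and fill each register with the piece of its route. This gives the required $x$.

For clean $x$, let $c(x)$ count the clean configurations equivalent to $x$, and put
\begin{align*}
g_F(x)=\frac1{c(x)}\sum_{x'\in\Sol(F),\ x'\sim x}\frac{\omega(x')}{\omega(x)}\,g(x').
\end{align*}
Let $\Pi=\omega/Z_0$ be the induced law on clean configurations. The claim gives
\begin{align}
W(g)=\sum_{|F|\le T}\Lambda^{-|F|}\,\E_\Pi g_F+O_G(2^{-m}).\label{eq:expand}
\end{align}

The function $g_F$ depends only on $(s,x_D)$. Indeed, the constraints on $x'_D$ are equalities along dirty routes. They involve good parties only through the pieces at the ends of these routes, and in the clean $x$ those pieces also appear in $x_D$. The same reasoning applies to $c(x)$. The ratio $\omega(x')/\omega(x)$ involves only $s$, $z_J$ and $z'_J$, and it is the same for both definitions of $\omega$.

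The configurations in the sum, and those counted by $c(x)$, can be listed by trying all states of bad parties and all variables at the endpoints of $F$. There are at most $2^{|J|L+2Tb}\le2^{32Tb}$ candidates. Thus $|g_F|=O_G(2^{32Tb})$, and $g_F$ can be evaluated in time $2^{O(Tb)}$.

\emph{The two cases agree.} For $t\in\{0,1\}$, define $\Pi_t$ by drawing $(s,z)$ from $\nu_t$, then a uniform accepted record of type $t$ with this $z$, and then a uniform clean configuration over that record. Every accepted record has equally many clean configurations, by Lemma~\ref{lem:system}(a).

If $\Psi$ is unsatisfiable, then $\Pi=\Pi_0$. If it is satisfiable, then $\Pi$ conditioned on type 1 is $\Pi_1$. In that case the pad makes type 1 at least $2^m$ times as likely as type 0, so $\Pi$ is within $2^{-m}$ of $\Pi_1$ in total variation.

Given $s$ and the record, the law of $x_D$ depends only on $z_J$. For the states of bad parties this follows from Lemma~\ref{lem:system}(b), since the added encoding elements are fresh randomness. These states determine the routes with a bad end. Each pair of good parties contributes at most $h$ pieces, which are uniform and independent of the rest of $x_D$. Lemma~\ref{lem:imitate} now shows that $(s,x_D)$ has the same law under $\Pi_0$ and $\Pi_1$.

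In both cases we may therefore replace $\Pi$ by $\Pi_0$ in (\ref{eq:expand}), with error $O_G(2^{32Tb-m})$. This is at most $2^{-3Tb}$ when $\delta$ is small. Sampling from $\Pi_0$ takes polynomial time and needs no satisfying assignment. By Hoeffding's inequality, $2^{O(Tb)}$ samples give $W(g)$ and $W(1)$ to within $O(2^{-3Tb})$. We return their ratio.
\end{proof}

\subsection{From Marginals to Arbitrary Statistics}

Pad every variable to $b$ bits with independent uniform bits, and let $q=2^{b'}$ with $b'\ge2b$. For each vertex independently, choose a uniform surjective linear map $\Gamma_v:\F_2^{b'}\to\F_2^b$ and a uniform $t_v\in\F_2^b$. Define
\begin{align*}
\tilde p(x)\ \propto\ p\big((\Gamma_vx_v+t_v)_{v\in V}\big).
\end{align*}
This is a pairwise MRF on $G$ with alphabet size $q$.

Normalizing an edge potential of range $R$ adds at most $3R$ to the strength at each endpoint. By Lemma~\ref{lem:route}, the strength of $\tilde p$ is $O(\log^2r\,\log\Lambda)+O_G(1)$. We may thus take
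\begin{align}
b'=O\Big(\frac{m\log^7r}{\delta r}\Big)\label{eq:alphabet}
\end{align}
such that the strength is at most $\ln q$.

Write $\chi_a(x)=(-1)^{a\cdot x}$, and let $\hat\phi(a)$ be the uniform average of $\phi\chi_a$. Fourier expansion gives
\begin{align}
\E_{\tilde p}\,\phi=\sum_{a\in(\F_2^b)^V}(\E_p\chi_a)\,\chi_a(t)\,\hat\phi(\Gamma^{\mathsf T}a).\label{eq:fourier}
\end{align}
The \emph{degree} of $a$ is the number of vertices $v$ with $a_v\ne0$.

\begin{lemma}\label{lem:hash}
Fix $\phi$ with $|\phi|\le1$. The sum of the terms of degree above $T$ in (\ref{eq:fourier}) has mean square at most $2^{-Tb}$ over the choice of $\Gamma$ and $t$.
\end{lemma}
\begin{proof}
Averaging over $t$ removes the cross terms, and $|\E_p\chi_a|\le1$. The map $\Gamma^{\mathsf T}$ is injective and preserves degree. A fixed nonzero vector lies in the image of $\Gamma_v^{\mathsf T}$ with probability at most $2^{b-b'}\le2^{-b}$. The mean square is therefore at most $2^{-Tb}\sum_\xi\hat\phi(\xi)^2\le2^{-Tb}$.
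\end{proof}

\subsection{Optimality of LAP}

These pieces combine to give the main result.

\begin{theorem}\label{thm:main}
Assume rETH. There is a constant $c>0$ such that, for every graph $G$,
\begin{align*}
c\,\frac{w(G)}{\log^7(w(G)+2)}\le\alpha_2(G)\le\alpha(G)\le2w(G)+2.
\end{align*}
The upper bound is achieved by LAP and needs no assumption.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Writing the output takes time at least $q-1$, so $\alpha_2(G)\ge1$. By decreasing $c$ we may therefore assume that $w(G)$ exceeds any given constant. Choose $u$ with $w(u)=w(G)$. Lemma~\ref{lem:linked} gives $r=\Theta(w(G))$.

Suppose an estimator for pairwise models on $G$ has exponent $\alpha\le c_1\delta^2r/\log^7r$, where $c_1$ is a small absolute constant. Given $\Psi$, run its first stage with $q=2^{b'}$, $\gamma=\ln q$ and $\varepsilon=\eta/2$. By (\ref{eq:alphabet}), its cost $O_G(q^{2\alpha})$ is at most $2^{Tb/4}$ for large $m$. This bounds $M$, $1/\tau$ and the size of each circuit.

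Now draw $\Gamma$ and $t$. By Lemma~\ref{lem:hash}, the high degree part of (\ref{eq:fourier}) is at most $\tau/2$ in absolute value for all $M$ statistics, except with probability
\begin{align*}
4M\tau^{-2}2^{-Tb}\le4\cdot2^{-Tb/4}.
\end{align*}
There are $O_G(2^{Tb})$ remaining terms for each statistic. Estimate each $\E_p\chi_a$ by Proposition~\ref{prop:marginals}; it is zero if $a$ involves a padding bit. Estimate each $\hat\phi_i(\Gamma^{\mathsf T}a)$ to within $2^{-2Tb}$ by uniform sampling. The resulting error is $O_G(2^{-Tb})\le\tau/2$. With probability $1-o(1)$ we have thus produced valid inputs for the second stage on the model $\tilde p$.

The second stage returns the potentials of $\tilde p$ to within $\eta/2$, with probability at least $2/3-o(1)$. Take a symbol at $u$ whose value of $s$ differs from that of the symbol zero. We can compute its normalized unary potential under each definition of $\omega$, and the two values differ by
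\begin{align*}
\log\frac{1+\eta}{1-\eta}\ge2\eta.
\end{align*}
Choosing the value closer to the estimate decides whether $\Psi$ is satisfiable.

The graph and its paths are fixed, so this is a single bounded-error algorithm for 3-SAT. Its running time is $2^{O(Tb)}=2^{O(\delta m)}$, with an absolute constant in the exponent. For $\delta$ small in terms of $\sigma_0$, this contradicts rETH.
\end{proof}

\begin{corollary}
Assume rETH, and let $\mathcal G$ be any class of graphs. The following are equivalent.
\begin{enumerate}
\item Some estimator is data and model efficient for pairwise MRFs on $\mathcal G$.
\item The graphs in $\mathcal G$ have bounded LAP width.
\item LAP, with the neighborhoods of Section~\ref{sec:construct}, is data and model efficient for all MRFs on $\mathcal G$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement bounds $\alpha_2$ on $\mathcal G$, so it implies the second by Theorem~\ref{thm:main}. Given the second, run the procedure of Section~\ref{sec:construct} with $k=1,2,\dots$. By Lemma~\ref{lem:linked} it finds decompositions of bounded width in polynomial time, and Proposition~\ref{prop:upper} gives the third. The third implies the first.
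\end{proof}

\paragraph{Remark} The argument applies to each vertex separately: up to the logarithmic factor, $w(u)$ is the exponent for learning the potentials at $u$. The hard models have $e^\gamma\le q$ and a target accuracy that depends only on $G$. From raw samples they can be learned in time $O_G(q^{O(1)})$, with an absolute exponent. The growth of the exponent with $w$ is thus caused by fixing the statistics in advance.

\section{Conclusion}

We have characterized, under rETH, the graph classes on which learning can be both data and model efficient. They are the classes of bounded LAP width, or equivalently those in which no vertex has a large linked set of neighbors. On each individual graph, no choice of precomputed statistics improves the exponent of LAP by more than a polylogarithmic factor.

Several questions remain. We have not optimized the power of the logarithm. Our lower bound lets the alphabet grow, and a characterization for binary variables on growing graphs would need a different construction. The hard parameter is a unary potential, so a smaller width may govern the estimation of interactions alone. Finally, it would be useful to know how the exponent falls when a few passes over the data are allowed.

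\section*{References}
{\small
\begin{description}
\item Abbeel, P., Koller, D., and Ng, A. Y. (2006). Learning factor graphs in polynomial time and sample complexity. \emph{JMLR}, 7.
\item Ben-Or, M., Goldwasser, S., and Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{STOC}.
\item Besag, J. (1975). Statistical analysis of non-lattice data. \emph{The Statistician}, 24.
\item Bogdanov, A., Mossel, E., and Vadhan, S. (2008). The complexity of distinguishing Markov random fields. \emph{RANDOM}.
\item Bresler, G., Gamarnik, D., and Shah, D. (2014). Hardness of parameter estimation in graphical models. \emph{NIPS}.
\item Broadbent, A. and Grilo, A. B. (2020). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. \emph{FOCS}.
\item Chandrasekaran, V., Srebro, N., and Harsha, P. (2008). Complexity of inference in graphical models. \emph{UAI}.
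\item Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}.
\item Dolev, D., Dwork, C., Waarts, O., and Yung, M. (1993). Perfectly secure message transmission. \emph{J. ACM}, 40.
\item Franklin, M. and Yung, M. (1992). Communication complexity of secure computation. \emph{STOC}.
\item Goyal, V., Polychroniadou, A., and Song, Y. (2021). Unconditional communication-efficient MPC via Hall's marriage theorem. \emph{CRYPTO}.
\item Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{J. ACM}, 54.
\item Hodor, J., La, H., Micek, P., and Rambaud, C. (2024). Quickly excluding an apex-forest. Preprint.
\item Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{JCSS}, 63.
\item Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. (2007). Zero-knowledge from secure multiparty computation. \emph{STOC}.
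\item Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y., and Misra, S. (2026). Computationally sufficient statistics for Ising models. arXiv:2602.12449.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45.
\item Khandekar, R., Rao, S., and Vazirani, U. (2009). Graph partitioning using single commodity flows. \emph{J. ACM}, 56.
\item Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{FOCS}.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\item Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46.
\item Marx, D. (2010). Can you beat treewidth? \emph{Theory of Computing}, 6.
\item Marx, D., Seymour, P., and Wollan, P. (2017). Rooted grid minors. \emph{J. Combin. Theory B}, 122.
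\item Massam, H. and Wang, N. (2015). A local approach to estimation in discrete loglinear models. arXiv:1504.05434.
\item Meng, Z., Wei, D., Wiesel, A., and Hero, A. O. (2014). Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. \emph{IEEE Trans. Signal Processing}, 62.
\item Mizrahi, Y. D., Denil, M., and de Freitas, N. (2014a). Linear and parallel learning of Markov random fields. \emph{ICML}.
\item Mizrahi, Y. D., Denil, M., and de Freitas, N. (2014b). Distributed parameter estimation in probabilistic graphical models. \emph{NIPS}.
\item Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. \emph{Electron. J. Statist.}, 9.
\item Robertson, N. and Seymour, P. D. (1991). Graph minors X: Obstructions to tree-decomposition. \emph{J. Combin. Theory B}, 52.
\item Robertson, N. and Seymour, P. D. (1995). Graph minors XIII: The disjoint paths problem. \emph{J. Combin. Theory B}, 63.
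\item Wu, S., Sanghavi, S., and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}.
\end{description}
}

\end{document}
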